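\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Conditions for Concavity and Submodularity\\ of Expected Order Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider independent samples drawn, with repetitions allowed, from a family of distributions with finite means. We prove that the expected $k^{\mathrm{th}}$ largest value is submodular on samples of size at least $k$, for every $k$, if and only if the distributions share an upper endpoint below which $f/(1-G)^2$ is nondecreasing for all members $F$ and $G$, where $f$ is the density of $F$. In particular, for i.i.d.\ samples, Myerson regularity is necessary for concavity in the sample size at all ranks; it was known to be sufficient. At a fixed rank $k\ge2$, we give an exact criterion for concavity to hold for a distribution and all of its upper tails. It implies that the hazard rate may fall by an explicit, best possible factor ($32/5$ for $k=2$), and that decreasing mean residual life of a continuous distribution suffices exactly when $k\le4$. We apply the results to auctions with asymmetric bidders and to auctions with reserve prices.
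\end{abstract}

\section{Introduction}
This paper determines when expected order statistics have diminishing returns to additional observations. \citet{watt} proved that the expected $k^{\mathrm{th}}$ largest of $n\ge k$ i.i.d.\ draws is concave in $n$ if the hazard rate is nondecreasing, and proved the mirror statement for the $k^{\mathrm{th}}$ smallest. The weakest sufficient condition we know of in earlier work is Myerson regularity. \citet{drs} show that expected Vickrey revenue is submodular on the full-rank sets of a matroid market with i.i.d.\ regular bidders, and a market with $k-1$ identical units gives concavity at rank $k$. See also \citet{szech} for $k=2$.

Assuming finite means throughout, we go further in two directions. Theorem~\ref{thm:all} drops the assumption of identical distributions and gives a necessary and sufficient condition for diminishing returns at all ranks. Theorem~\ref{thm:fixed} treats i.i.d.\ samples at one fixed rank, where regularity is not necessary, and gives sharp conditions that cover irregular distributions.

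\section{Mathematical Preliminaries}
Every distribution in this paper is on $\mathbb{R}$ and has a finite mean. Atoms and gaps in the support are allowed unless we say otherwise. For a distribution function $F$, put $\Fb=1-F$ and $\omega_F=\sup\{x:F(x)<1\}$. For $0<s\le1$, the \emph{upper tail} $F_s$ is defined by $\Fb_s=\min\{1,\Fb/s\}$. If $X\sim F$ and $s=\Fb(t)$, it is the law of $X$ given $X>t$.

If $F$ has a density $f$, its hazard rate is $h=f/\Fb$, and $F$ has \emph{monotone hazard rate (MHR)} if $h$ is nondecreasing on $(-\infty,\omega_F)$. A weaker property is \emph{decreasing mean residual life (DMRL)}, which asks that
\[ M(x)=\frac{1}{\Fb(x)}\int_x^\infty\Fb(y)\dd y \]
be nonincreasing on $(-\infty,\omega_F)$.

We call a family $\mathcal F$ of distributions \emph{jointly regular} if its members have a common upper endpoint $\omega\le\infty$, each $F\in\mathcal F$ has a density $f$ on $(-\infty,\omega)$, and
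\[ \frac{f(x)}{\Gb(x)^2}\quad\text{is nondecreasing on }(-\infty,\omega)\text{ for all }F,G\in\mathcal F. \]
An atom at $\omega$ is permitted, and densities may be modified on null sets. We call $F$ \emph{regular} if $\{F\}$ is jointly regular. MHR implies regularity, because $f/\Fb^2=h/\Fb$.\footnote{Where $f$ is smooth and positive, the derivative of $\log(f/\Fb^2)$ is $h$ times the derivative of the virtual value $x-1/h(x)$, so this is the regularity of \citet{myerson}. In reliability theory it is called increasing odds rate \citep{lando}.}

Given independent variables $X_i\sim F_i$ and a finite index set $S$ with $|S|\ge k$, let $T_k(S)$ be the expectation of the $k^{\mathrm{th}}$ largest of $(X_i)_{i\in S}$. It is clearly nondecreasing in $S$. For distinct $a,b\notin S$, put
\[ D_k(S;a,b)=T_k(S\cup\{a,b\})-T_k(S\cup\{a\})-T_k(S\cup\{b\})+T_k(S). \]
A family $\mathcal F$ has \emph{diminishing returns at rank $k$} if $D_k(S;a,b)\le0$ whenever $|S|\ge k$ and all the $F_i$ belong to $\mathcal F$, with repetitions allowed. In other words, $T_k$ is submodular on samples of size at least $k$. For a single distribution $F$, this says that $\mu_{n-k+1:n}$, the expected $k^{\mathrm{th}}$ largest of $n$ i.i.d.\ draws, is concave in $n\ge k$.

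Let $N_S(x)$ count the $i\in S$ with $X_i>x$. The $k^{\mathrm{th}}$ largest value exceeds $x$ exactly when $N_S(x)\ge k$. The second difference of the indicator of this event with respect to $a$ and $b$ is
\[ \one\{X_a>x,\ X_b>x\}\,\bigl(\one\{N_S(x)=k-2\}-\one\{N_S(x)=k-1\}\bigr). \]
Integrating over $x$ and taking expectations gives
\begin{equation}\label{eq:D}
D_k(S;a,b)=\int_{-\infty}^\infty\Fb_a(x)\Fb_b(x)\bigl[\PP(N_S(x)=k-2)-\PP(N_S(x)=k-1)\bigr]\dd x .
\end{equation}
Both terms are integrable, since $|S|\ge k$ implies $\PP(N_S(x)<k)\le\sum_{i\in S}F_i(x)$. For $k=1$ the first term vanishes, so every family has diminishing returns at rank $1$, as is well known.

Suppose in particular that $S$ consists of $n\ge k\ge2$ draws from $F$ and that $F_a=F_b=G$. With $p_{j,l}(q)=q^j(1-q)^l$, equation \eqref{eq:D} becomes
\begin{equation}\label{eq:C}
D_k(S;a,b)=\frac{n!}{(k-1)!\,(n-k+2)!}\,C_{k-1,\,n-k+2},\qquad
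C_{j,l}:=\int_{-\infty}^\infty\Gb(x)^2\,p_{j,l}'\bigl(\Fb(x)\bigr)\dd x .
\end{equation}

\section{Main Results}
We state the results for the largest values of the sample. A remark at the end of the section translates them to the smallest values.

\begin{theorem}\label{thm:all}
For a family $\mathcal F$ of distributions with finite means, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $\mathcal F$ is jointly regular.
\item $\mathcal F$ has diminishing returns at every rank.
\item $\mathcal F$ has diminishing returns at infinitely many ranks.
\end{enumerate}
In particular, for i.i.d.\ draws from $F$, the sequence $\mu_{n-k+1:n}$ is concave in $n\ge k$ for every $k$ if and only if $F$ is regular.
\end{theorem}

For a single distribution, the implication from (a) to (b) is the result of \citet{drs} described above. That (b) implies (c) is trivial.

\begin{proof}[Proof that (a) implies (b)]
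We change scale so that $D_k$ becomes a difference of two adjacent spacings, and then use the following lemma. Its i.i.d.\ case is classical; compare \citet{bp66}.

\begin{lemma}\label{lem:spacing}
Let $Z_1,\dots,Z_n$ be independent, nonnegative and integrable. Suppose that each $Z_i$ has a nonincreasing density $g_i$ on $(0,\infty)$, possibly together with an atom at $0$. Let $Z_{1:n}\le\dots\le Z_{n:n}$ be the sorted values and put $Z_{0:n}=0$. Then
\[ \E\,[Z_{j-1:n}-2Z_{j:n}+Z_{j+1:n}]\ge0\qquad(1\le j<n). \]
\end{lemma}

To prove the lemma, let $Y$ be the variable inside the expectation. It is nonnegative on $\{Z_{j:n}=0\}$. Let $L_i\le R_i$ be the $(j-1)^{\mathrm{th}}$ and $j^{\mathrm{th}}$ smallest of the variables other than $Z_i$, with $L_i=0$ if $j=1$. Ties between positive values have probability zero. So, up to a null set, $\{Z_{j:n}>0\}$ is the disjoint union of the events $\{L_i<Z_i<R_i\}$, and on the $i^{\mathrm{th}}$ event $Y=L_i+R_i-2Z_i$. Condition on the variables other than $Z_i$ and write $c=(L_i+R_i)/2$. The $i^{\mathrm{th}}$ event then contributes
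\[ \int_{L_i}^{R_i}2(c-t)g_i(t)\dd t=\int_0^{R_i-c}2y\,[g_i(c-y)-g_i(c+y)]\dd y\ge0 . \]
Summing over $i$ proves the lemma.

Now fix $k\ge2$, a set $S$ of size $n\ge k$, and distinct $a,b\notin S$. Put $w=\Fb_a\Fb_b$ and $z(x)=\int_x^\infty w(y)\dd y$. The function $w$ is continuous and positive on $(-\infty,\omega)$, so $z$ is a decreasing $C^1$ bijection from that interval onto $(0,\infty)$. If $\omega$ is finite, then $z(\omega)=0$. The variables $Z_i=z(X_i)$, $i\in S$, are independent, and they are integrable because $0\le z(x)\le z(0)+|x|$. The density of $Z_i$ at the point $z(x)>0$ is
\[ \frac{f_i(x)}{w(x)}=\left(\frac{f_i(x)}{\Fb_a(x)^2}\cdot\frac{f_i(x)}{\Fb_b(x)^2}\right)^{1/2}. \]
By joint regularity this is nondecreasing in $x$, so Lemma~\ref{lem:spacing} applies to the $Z_i$.

For $0\le j<n$, the set $\{x:N_S(x)=j\}$ is the interval from the $(j+1)^{\mathrm{th}}$ largest value to the $j^{\mathrm{th}}$ largest, or to $\infty$ if $j=0$. The integral of $w$ over it is $Z_{j+1:n}-Z_{j:n}$. Thus \eqref{eq:D} gives
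\[ D_k(S;a,b)=-\E\,[Z_{k-2:n}-2Z_{k-1:n}+Z_{k:n}]\le0. \qedhere \]
\end{proof}

\begin{proof}[Proof that (c) implies (a)]
Fix $F,G\in\mathcal F$, possibly equal. We first show that $\omega_F=\omega_G$. Suppose that $\omega_F<\omega_G$, and take a rank $k\ge2$ with diminishing returns. Let $F_a=F_b=G$, and let $S$ consist of $k-2$ draws from $G$ and $m\ge k$ draws from $F$. For $x\ge\omega_F$ the integrand of \eqref{eq:D} equals $\Gb(x)^k$. Hence
\[ 0\ge D_k(S;a,b)\ge\int_{\omega_F}^\infty\Gb(x)^k\dd x-\int_{-\infty}^{\omega_F}\Gb(x)^2\,\PP\bigl(\mathrm{Bin}(m,\Fb(x))<k\bigr)\dd x . \]
The first integral is positive. The second integrand is at most $k\Gb^2F$ and tends to zero as $m\to\infty$, so the second integral tends to zero. This is a contradiction. By symmetry, $F$ and $G$ have the same upper endpoint $\omega$.

The next lemma passes from one rank to the rank below it.

\begin{lemma}\label{lem:descent}
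If $\omega_F=\omega_G$, then $C_{j,l}=\sum_{i\ge l}C_{j+1,i}$ for all $j\ge1$ and $l\ge2$.
\end{lemma}

Indeed, $p_{j,l}=p_{j+1,l}+p_{j,l+1}$, so $C_{j,l}=C_{j+1,l}+C_{j,l+1}$, and it suffices to show that $C_{j,l}\to0$ as $l\to\infty$. Since $lq(1-q)^{l-2}\le l/(l-1)\le2$, we have $|p'_{j,l}(q)|\le(j+2)(1-q)$. Also $p'_{j,l}(q)\to0$ for $0<q\le1$, and $\Fb>0$ wherever $\Gb>0$. As $\Gb^2F$ is integrable, dominated convergence proves the lemma.

By (c) and \eqref{eq:C}, there are arbitrarily large $j$ such that $C_{j,l}\le0$ for all $l\ge2$. Lemma~\ref{lem:descent} extends this to every $j\ge1$. Let $\nu$ be the image, under the map $\Fb$, of the measure $\Gb(x)^2\dd x$ on $\{x:0<\Fb(x)<1\}$. It is a measure on $(0,1)$ with $\int(1-q)\dd\nu(q)<\infty$. Since $p_{j,l}'(1)=0$, and $\Gb=0$ wherever $\Fb=0$, we have shown that
\begin{equation}\label{eq:moments}
\int p_{j,l}'\dd\nu=C_{j,l}\le0\qquad(j\ge1,\ l\ge2).
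\end{equation}

We now use Bernstein polynomials, as in the classical solution of the Hausdorff moment problem. Let $\phi\ge0$ be smooth with compact support in $(0,1)$, put $\chi(q)=\phi(q)/(1-q)^2$, and let $\chi_d$ be the Bernstein polynomial of $\chi$ of degree $d$. Since $\chi\in C^1[0,1]$, both $\chi_d\to\chi$ and $\chi_d'\to\chi'$ uniformly \citep{lorentz}. The polynomial
\[ \phi_d(q):=(1-q)^2\chi_d(q)=\sum_{j=1}^d\chi(j/d)\binom dj\,p_{j,\,d-j+2}(q) \]
satisfies $\int\phi_d'\dd\nu\le0$ by \eqref{eq:moments}, and
\[ |\phi_d'(q)-\phi'(q)|\le(1-q)\bigl(2\|\chi_d-\chi\|_\infty+\|\chi_d'-\chi'\|_\infty\bigr). \]
It follows that $\int\phi'\dd\nu\le0$. Put $Q(u)=\nu((0,u])$ for $0<u<1$. Integration by parts gives $\int_0^1\phi''(u)Q(u)\dd u\ge0$ for all such $\phi$. Since $Q$ is right-continuous, it is therefore convex.

It remains to translate this back to $F$. The map $z(x)=\int_x^\infty\Gb(y)^2\dd y$ is a decreasing homeomorphism from $(-\infty,\omega)$ onto $(0,\infty)$, and it carries $\Gb^2\dd x$ to Lebesgue measure. The function $H=\Fb\circ z^{-1}$ is positive, nondecreasing and left-continuous, and $Q(u)$ is the length of $\{t>0:H(t)\le u\}$. That set is thus $(0,Q(u)]$, and
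\[ \{(t,u):t>0,\ 0<u<H(t)\}=\{(t,u):0<u<1,\ t>Q(u)\}. \]
The right side is a convex set, so $H$ is concave on $(0,\infty)$. Hence $\Fb=H\circ z$ is locally Lipschitz on $(-\infty,\omega)$, and there $F$ has the density $f=(H'\circ z)\,\Gb^2$, where $H'$ is the right derivative. Both $H'$ and $z$ are nonincreasing, so $f/\Gb^2$ is nondecreasing.
\end{proof}

Theorem~\ref{thm:all} shows how much heterogeneity the MHR theorem of \citet{watt} can tolerate.

\begin{corollary}\label{cor:two}
Let $\mathcal F$ be a family of MHR distributions with a common upper endpoint $\omega$, whose hazard rates satisfy $h_F\le2h_G$ on $(-\infty,\omega)$ for all $F,G\in\mathcal F$. Then $\mathcal F$ has diminishing returns at every rank. The factor $2$ cannot be increased at any rank $k\ge2$.
\end{corollary}
\begin{proof}
We have $f/\Gb^2=h_F\cdot\Fb/\Gb^2$, and the logarithmic derivative of $\Fb/\Gb^2$ is $2h_G-h_F\ge0$. So $\mathcal F$ is jointly regular. If instead $F$ and $G$ are exponential with rates $\lambda>2$ and $1$, integration by parts gives
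\[ C_{k-1,2}=\frac1\lambda\int_0^1q^{2/\lambda-1}p_{k-1,2}'(q)\dd q=\frac{\lambda-2}{\lambda^2}\int_0^1q^{2/\lambda-2}p_{k-1,2}(q)\dd q>0. \qedhere \]
\end{proof}

\begin{remark}
Joint regularity does not require hazard rates within a factor of $2$. For instance, every family of distributions with nondecreasing densities below a common finite upper endpoint is jointly regular.
\end{remark}

We turn to i.i.d.\ samples at a fixed rank $k\ge2$. Define
\begin{gather*}
\psi_k(u)=u^{k-1}(1-u)\bigl((k+1)u-(k-1)\bigr),\qquad
\Phi_k(s)=\int_{-\infty}^\infty\Fb_s(x)\,\psi_k\bigl(\Fb_s(x)\bigr)\dd x,\\
\Lambda_k=1+\frac1{2k+1}\left(\frac{k+1}{k-1}\right)^{k+1}.
\end{gather*}
The constants $\Lambda_2=32/5$, $\Lambda_3=23/7,\dots$ decrease strictly to $1$.

\begin{theorem}\label{thm:fixed}
Let $F$ have a finite mean and fix $k\ge2$.
\begin{enumerate}[label=(\alph*)]
\item If $F$ has diminishing returns at rank $k$, it has them at every rank below $k$.
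\item $F$ and all of its upper tails have diminishing returns at rank $k$ if and only if $\Phi_k(s)\ge0$ for all $s\in(0,1]$.
\item If $F$ has a density and $h(x)\le\Lambda_k\,h(y)$ whenever $x\le y<\omega_F$, then $F$ has diminishing returns at rank $k$. This is false for every constant larger than $\Lambda_k$.
\item If $F$ is continuous with DMRL and $k\le4$, then $F$ has diminishing returns at rank $k$. There is a continuous DMRL distribution for which they fail at every rank $k\ge5$.
\end{enumerate}
\end{theorem}

Part (b) characterizes $F$ together with its upper tails, not $F$ alone. It shows that $\Phi_k\ge0$ is the weakest sufficient condition at rank $k$ among all conditions that pass to upper tails, as MHR and regularity do. Watt's hypothesis is that of (c) with $1$ in place of $\Lambda_k$.

\begin{proof}[Proof of (a)]
Rank $1$ needs no assumption. For the other ranks, apply \eqref{eq:C} and Lemma~\ref{lem:descent} with $G=F$.
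\end{proof}

\begin{proof}[Proof of (b)]
Take $G=F$ in \eqref{eq:C}. Since $u\,p_{k-1,2}'(u)=-\psi_k(u)$, we have $C_{k-1,2}=-\Phi_k(1)$. Applied to $F_s$, this says that the second difference at $n=k$ for $F_s$ is $-\frac k2\Phi_k(s)$. So the condition is necessary.

For sufficiency, we write every later second difference for $F$ as a positive mixture of these. For $l\ge3$, the beta integral gives
\[ p_{k-1,l}(q)=3\binom l3\int_q^1q^{k-1}(s-q)^2(1-s)^{l-3}\dd s . \]
For $q\le s$ and $u=q/s$, we have
\[ q^2\,\frac{\partial}{\partial q}\bigl[q^{k-1}(s-q)^2\bigr]=-s^{k+2}\,u\,\psi_k(u), \]
and this is at most $(k+1)q^2(1-q)$ in absolute value. We may therefore differentiate the first identity, multiply by $q^2$, put $q=\Fb(x)$, and integrate over $x$ using Fubini's theorem. Since $\psi_k(1)=0$, the result is
\[ C_{k-1,l}=-3\binom l3\int_0^1s^{k+2}(1-s)^{l-3}\,\Phi_k(s)\dd s . \]
Thus $\Phi_k\ge0$ implies $C_{k-1,l}\le0$ for all $l\ge2$, and $F$ has diminishing returns at rank $k$. So does each $F_s$, because $(F_s)_{s'}=F_{ss'}$.
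\end{proof}

\begin{proof}[Proof of (c)]
The polynomial $\psi_k(u)=-(k-1)u^{k-1}+2ku^k-(k+1)u^{k+1}$ is negative on $(0,\theta)$ and positive on $(\theta,1)$, where $\theta=(k-1)/(k+1)$. Put $A=-\int_0^\theta\psi_k$ and $B=\int_\theta^1\psi_k$. Integrating term by term,
\[ B-A=\frac{2}{k(k+1)(k+2)},\qquad A=\frac{2(2k+1)\,\theta^{k+1}}{k(k+1)(k+2)}, \]
so that $B=\Lambda_kA$.

The hypothesis makes $h$ positive on the interval where $0<F<1$. Fix $s$ and substitute $u=\Fb(x)/s$ on $\{0<\Fb<s\}$. This gives
\[ \Phi_k(s)=\int_0^1\psi_k(u)\rho(u)\dd u,\qquad\rho(u)=\frac{1}{h\bigl(\Fb^{-1}(su)\bigr)}, \]
where $\rho(u)\le\Lambda_k\rho(u')$ whenever $u\le u'$. Let $\rho_*$ be the infimum of $\rho$ on $[\theta,1)$. Then $\rho\le\Lambda_k\rho_*$ on $(0,\theta)$, so $\Phi_k(s)\ge\rho_*(B-\Lambda_kA)=0$, and (b) applies.

Given $\Lambda>\Lambda_k$, take the distribution on $[0,\infty)$ whose hazard rate is $\Lambda$ until $\Fb$ reaches $\theta$ and is $1$ afterwards. It satisfies the hypothesis with constant $\Lambda$. But $\Phi_k(1)=B/\Lambda-A<0$, so the second difference at $n=k$ is positive.
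\end{proof}

\begin{proof}[Proof of (d)]
For $0<v<1$, continuity gives $\{\Fb<v\}=(x_v,\infty)$ with $\Fb(x_v)=v$. Insert the identity $\psi_k(q)=-\int_0^1\psi_k'(u)\one\{q<u\}\dd u$ into the definition of $\Phi_k$. Fubini's theorem applies because $\Fb_sF_s$ is integrable, and it gives
\[ \Phi_k(s)=-\int_0^1u\,\psi_k'(u)\,M(x_{su})\dd u . \]
Under DMRL, $u\mapsto M(x_{su})$ is nonnegative and nondecreasing, so almost everywhere it is a positive mixture of indicators of intervals $(t,1)$.\footnote{This step is the lemma of \citet{bp75} that is also used by \citet{li} and \citet{watt}.} Hence $\Phi_k(s)\ge0$ provided that
\[ \Psi_k(t):=-\int_t^1u\,\psi_k'(u)\dd u=\frac{2}{k(k+1)(k+2)}-\frac{(k-1)^2}{k}t^k+\frac{2k^2}{k+1}t^{k+1}-\frac{(k+1)^2}{k+2}t^{k+2} \]
is nonnegative on $[0,1]$. For $k=4$,
\[ 60\,\Psi_4(t)=(1-t)\bigl[1+t+t^2+t^3-t^4(134-250t)\bigr]. \]
The function $t^4(134-250t)$ is largest at $t=0.4288$, where it is less than $0.43^4\cdot26.8<1$. So $\Psi_4\ge0$, and (b) and (a) give diminishing returns at all ranks $k\le4$.

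For the counterexample, fix $0<\varepsilon<1$. Let $\Fb(x)=e^{-x}$ on $[0,\log2]$, and spread the remaining mass $1/2$ uniformly over $[1+\log2-\varepsilon,\,1+\log2+\varepsilon]$. Then $M$ is continuous, equals $1$ on $[0,\log2]$ and decreases elsewhere, so $F$ has DMRL. As $\varepsilon\to0$,
\[ \Phi_5(1)\to\int_{1/2}^1\psi_5(u)\dd u+\tfrac12\psi_5(\tfrac12)=\Psi_5(\tfrac12)=-\frac1{2240}. \]
For small $\varepsilon$, diminishing returns therefore fail at rank $5$, and by (a) they fail at every higher rank.
\end{proof}

\begin{remark}
The classes in (a) are strictly nested. Take the example in the proof of (c) for rank $k+1$, with $\Lambda=\Lambda_k$. It has diminishing returns at ranks $1,\dots,k$ and at no others. So ``infinitely many'' in Theorem~\ref{thm:all}(c) cannot be replaced by any finite set of ranks.
\end{remark}

\begin{remark}
Replacing each $X_i$ by $-X_i$ gives the results for the $k^{\mathrm{th}}$ smallest value. Its expectation is supermodular on samples of size at least $k$, for every $k$, if and only if the family has a common lower endpoint above which densities exist and every ratio $f/G^2$ is nonincreasing. For i.i.d.\ draws and fixed $k\ge2$, $\mu_{k:n}$ is convex in $n\ge k$ if $F$ has a density and, above its lower endpoint, the reverse hazard rate $f/F$ never exceeds $\Lambda_k$ times an earlier value. The constant is again best possible.
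\end{remark}

\section{Auction Application}
A seller offers $m$ identical units to unit-demand bidders with independent, nonnegative private values. If a set $S$ of at least $m+1$ bidders takes part in a Vickrey auction without a reserve, the expected revenue is $mT_{m+1}(S)$. Suppose the seller may invite only $K$ bidders from a finite pool, where $K$ is between $m+1$ and the size of the pool. For general distributions and $m=1$, \citet{mehta} show that no polynomial-time algorithm approximates the best choice within a constant factor, assuming the planted clique hypothesis. For arbitrary MHR distributions they obtain a factor of $1000$, which they do not try to optimize.

\begin{proposition}\label{prop:select}
Suppose that the value distributions form a jointly regular family. Then expected revenue is submodular on sets of at least $m+1$ bidders. Extend each set of $m+1$ bidders to size $K$ by repeatedly adding the bidder who raises expected revenue the most. The best of the resulting sets earns at least $1-1/e$ times the optimum.
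\end{proposition}
\begin{proof}
The first claim is Theorem~\ref{thm:all} at rank $m+1$. Let $S_0$ consist of $m+1$ members of an optimal set. Then $A\mapsto T_{m+1}(S_0\cup A)-T_{m+1}(S_0)$ is nondecreasing, submodular and zero at the empty set. For such a function, greedy selection attains at least $1-1/e$ times the maximum under a cardinality constraint \citep{nwf}. Adding back $T_{m+1}(S_0)\ge0$ completes the proof.
\end{proof}

Now consider one unit, $n$ i.i.d.\ bidders and a reserve $r$. When bidders are costly to attract, as in \citet{szech} and \citet{fangli}, concave revenue and a convex cost make the seller's objective concave. Under MHR, \citet[Proposition~2]{watt} gives the sufficient condition $F(r)\le1-2/n$ for concavity. Conditioning on the upper tail shows that no condition on the reserve is needed.

\begin{proposition}\label{prop:reserve}
Let $F$ be an MHR distribution on $[0,\infty)$. For every fixed reserve $r\ge0$, the expected revenue of the second-price auction with $n$ i.i.d.\ bidders is concave in $n\ge1$.
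\end{proposition}
\begin{proof}
Put $s=\Fb(r)$. If $s=0$, revenue is zero, so assume $s>0$. Let $N(x)$ count the values above $x$ among $n$ bidders. Almost surely, revenue equals $r\one\{N(r)\ge1\}+\int_r^\infty\one\{N(x)\ge2\}\dd x$. As in \eqref{eq:D}, the second difference of expected revenue over $n,n+1,n+2$ is $s^2\,\E[W]$, where
\[ W=\int_r^\infty\Fb_s(x)^2\bigl(\one\{N(x)=0\}-\one\{N(x)=1\}\bigr)\dd x-r\one\{N(r)=0\}. \]
Given $N(r)=i$, the values above $r$ are $i$ independent draws from the MHR distribution $F_s$. If $i\ge2$, the conditional expectation of $W$ is a second difference $D_2$ for $F_s$, which is nonpositive by Theorem~\ref{thm:all}. Put $I_j=\int_r^\infty\Fb_s(x)^j\dd x$. The conditional expectation is $I_2-r$ for $i=0$ and $I_2-2I_3$ for $i=1$. Therefore
\begin{equation}\label{eq:W}
\E[W]\le(1-s)^{n-1}\bigl[(1-s)(I_2-r)+ns(I_2-2I_3)\bigr].
\end{equation}

By MHR, $V(y)=-\log\Fb_s(r+y)$ is convex on $[0,\infty)$, with values in $[0,\infty]$ and $V(0)=0$. Thus $3V(2y/3)\le2V(y)$, and integrating the negative exponentials of both sides gives $3I_3\ge2I_2$. If $s<1$, then $r>0$, and convexity of $-\log\Fb$ together with $\Fb(0)=1$ gives $V(y)\ge(y/r)\log(1/s)\ge(1-s)y/r$. Hence $r\ge2(1-s)I_2$, an inequality that is trivial if $s=1$. Since $n\ge1$, the bracket in \eqref{eq:W} is at most
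\[ I_2\Bigl[(1-s)(2s-1)-\frac s3\Bigr]=-I_2\Bigl[2\Bigl(s-\frac23\Bigr)^2+\frac19\Bigr]\le0. \qedhere \]
\end{proof}

\begin{remark}
Regularity cannot replace MHR in Proposition~\ref{prop:reserve}. Let $\Fb(x)=1/(1+x)$ on $[0,\omega)$, put the remaining mass at $\omega$, and take $r=1$. This distribution is regular. The second difference of revenue over $n=1,2,3$ is $\int_1^\omega\Fb^2(1-2\Fb)\dd x-1/8$, which tends to $1/8$ as $\omega\to\infty$.
\end{remark}

\begin{thebibliography}{12}

\bibitem[Barlow and Proschan(1966)]{bp66}
\textsc{Barlow, R.~E. and F.~Proschan} (1966): ``Inequalities for linear combinations of order statistics from restricted families,'' \emph{Annals of Mathematical Statistics}, 37, 1574--1592.

\bibitem[Barlow and Proschan(1975)]{bp75}
\textsc{Barlow, R.~E. and F.~Proschan} (1975): \emph{Statistical Theory of Reliability and Life Testing: Probability Models}, New York: Holt, Rinehart and Winston.

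\bibitem[Dughmi et~al.(2012)]{drs}
\textsc{Dughmi, S., T.~Roughgarden, and M.~Sundararajan} (2012): ``Revenue submodularity,'' \emph{Theory of Computing}, 8, 95--119.

\bibitem[Fang and Li(2015)]{fangli}
\textsc{Fang, R. and X.~Li} (2015): ``Advertising a second-price auction,'' \emph{Journal of Mathematical Economics}, 61.

\bibitem[Lando et~al.(2022)]{lando}
\textsc{Lando, T., I.~Arab, and P.~E. Oliveira} (2022): ``Properties of increasing odds rate distributions with a statistical application,'' \emph{Journal of Statistical Planning and Inference}, 221, 313--325.

\bibitem[Li(2005)]{li}
\textsc{Li, X.} (2005): ``A note on expected rent in auction theory,'' \emph{Operations Research Letters}, 33, 531--534.

\bibitem[Lorentz(1953)]{lorentz}
\textsc{Lorentz, G.~G.} (1953): \emph{Bernstein Polynomials}, University of Toronto Press.

\bibitem[Mehta et~al.(2020)]{mehta}
\textsc{Mehta, A., U.~Nadav, A.~Psomas, and A.~Rubinstein} (2020): ``Hitting the high notes: Subset selection for maximizing expected order statistics,'' arXiv:2012.07935.

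\bibitem[Myerson(1981)]{myerson}
\textsc{Myerson, R.~B.} (1981): ``Optimal auction design,'' \emph{Mathematics of Operations Research}, 6, 58--73.

\bibitem[Nemhauser et~al.(1978)]{nwf}
\textsc{Nemhauser, G.~L., L.~A. Wolsey, and M.~L. Fisher} (1978): ``An analysis of approximations for maximizing submodular set functions, I,'' \emph{Mathematical Programming}, 14, 265--294.

\bibitem[Szech(2011)]{szech}
\textsc{Szech, N.} (2011): ``Optimal advertising of auctions,'' \emph{Journal of Economic Theory}, 146, 2596--2607.

\bibitem[Watt(2021)]{watt}
\textsc{Watt, M.} (2021): ``Concavity and convexity of order statistics in sample size,'' arXiv:2111.04702.

\end{thebibliography}

\end{document}
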